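# Admissible Network Effects in Global Matrix Autoregression: A Karpelevič Theorem for Zero-Diagonal Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A global matrix autoregression is well defined only if $I-W\otimes C$ is invertible, where $W$ is a row-normalized trade network and $C$ contains the contemporaneous effects. Since trade weights are revised regularly, we ask which $C$ are admissible for every network on $n$ countries. The answer depends on the set of all eigenvalues of $n\times n$ stochastic matrices with zero diagonal. We determine this set for every $n$. For $n\ge4$, it agrees with the classical Karpelevič region outside the sector $|\arg z|<2\pi/n$. Inside the sector, the two straight sides of that region are replaced by explicit algebraic curves, which are hyperbolas for even $n\ge6$. We classify the networks attaining the new curves and extend the result to any upper bound on the diagonal. As consequences, we obtain the largest parameter space for $C$ that is valid for all networks, and an exact stationarity criterion for models with pooled dynamics.

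## 1 Introduction

Multicountry models often describe contemporaneous dependence through weighted averages of foreign variables. The global vector autoregression of Pesaran et al. (2004) is a leading example. Wu et al. (2025) combine this idea with the matrix autoregression of Chen et al. (2021) in their sparsity-induced global matrix autoregressive (SIGMAR) model. Its contemporaneous coefficient is $W\otimes C$, where $W$ is an observed network and $C$ is an unrestricted matrix of effects between variables.

Their theory assumes that $\det(I-W\otimes C)>0$ throughout the parameter space. In their forecasting exercise, however, $W$ is updated as the sample window moves. It is therefore natural to ask for the largest parameter space on which the assumption holds whatever the network turns out to be.

For a scalar effect, only the real eigenvalues of $W$ matter, and the answer is $(-1,1)$. For a matrix effect, a standard sufficient condition is that $C$ has spectral radius below one (Zhu et al., 2020). An exact condition must account for the nonreal eigenvalues of $C$, and hence for those of $W$. These arise with directed flows such as exports, migration and traffic.

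The possible eigenvalues of a stochastic matrix were determined by Karpelevič (1951), following Dmitriev and Dynkin (1946). His theorem does not answer the question, because a country is not its own trading partner. A weight matrix has zero diagonal, whereas the matrices attaining Karpelevič's boundary near $1$ put almost all their weight on the diagonal.

Earlier work with the zero-diagonal restriction concerns small orders or subclasses. Reams (1996) and Laffey and Meehan (1999) characterize the spectra of trace-zero nonnegative matrices of orders four and five. Benvenuti (2015) gives location results for trace-zero doubly stochastic matrices, and Benvenuti (2018) determines the regions for trace-zero doubly stochastic and Leslie matrices of order four. To our knowledge, the region for zero-diagonal stochastic matrices has not been determined for any $n\ge6$.

We determine it for all $n$. Only the two boundary arcs ending at $1$ change. The new arcs are attained by rings in which countries are grouped into pairs, so that reciprocal trade takes the place of self-weight. For even $n\ge6$, the network attaining a given interior point of a new arc is unique up to relabeling.

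Section 2 reviews the model and the classical region. Section 3 constructs the extremal networks, and Section 4 states the main theorems. Section 5 applies them to the SIGMAR model, Section 6 gives an example, and Section 7 concludes. Proofs are in the supplement.

**Notations:** We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1_n$ for the vector of ones, $\otimes$ for the Kronecker product, and $\mathrm i$ for the imaginary unit. Arguments lie in $(-\pi,\pi]$. A matrix is stochastic if it is nonnegative with unit row sums. Indices on a ring are read modulo $n$. Throughout,
$$m=\lfloor n/2\rfloor,\qquad \epsilon=n-2m\in\{0,1\},\qquad \omega=e^{2\pi\mathrm i/n}.$$

## 2 The model and its parameter space

### 2.1 Review of the SIGMAR model

Let $X_t\in\mathbb R^{k\times n}$ contain $k$ variables for $n$ countries. The model of Wu et al. (2025) is
$$(I_{kn}-W\otimes C)\operatorname{vec}(X_t)=\Phi\operatorname{vec}(X_{t-1})+\operatorname{vec}(E_t),\qquad \Phi=B\otimes A+S,\tag{1}$$
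where $S$ is sparse. Their Assumption 2 requires
$$\det(I_{kn}-W\otimes C)>0,\qquad \rho\big((I_{kn}-W\otimes C)^{-1}\Phi\big)<1.\tag{2}$$

Let $\mathcal W_n$ be the set of $n\times n$ stochastic matrices with zero diagonal. We call its members *networks*. We call $C$ *admissible* if the first inequality in (2) holds for every network. Since the eigenvalues of $W\otimes C$ are products of eigenvalues of its factors, the object to determine is
$$\Theta_n^0=\{z\in\mathbb C: z\text{ is an eigenvalue of some }W\in\mathcal W_n\}.$$
This set is compact and symmetric about the real axis.

### 2.2 Review of the Karpelevič region

Let $\Theta_n$ be the corresponding set for all stochastic matrices. We use Karpelevič's theorem in the form of Ito (1997); see also Verbeken and Ginis (2026b, Theorem 1.1).

**Karpelevič's theorem.** *Let $n\ge4$. Each ray from the origin meets $\Theta_n$ in a segment $[0,\lambda]$ with $0<|\lambda|\le1$. If $\arg\lambda/(2\pi)$ is a fraction with denominator at most $n$, then $|\lambda|=1$. Otherwise it lies between two consecutive such fractions, with reduced denominators $q<s$, and*
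$$\lambda^s(\lambda^q-\beta)^\ell=(1-\beta)^\ell\lambda^{q\ell},\qquad \ell=\lfloor n/q\rfloor,\tag{3}$$
*for some $\beta\in(0,1)$. The part of $\Theta_n$ in the sector $0\le\arg z\le2\pi/n$ is the triangle with vertices $0,1,\omega$.*

Consecutive denominators satisfy $q+s>n$. The case $q=1$ occurs only when $|\arg\lambda|<2\pi/n$.

### 2.3 Connections to earlier methods

Several ingredients below are known. The invariant polygon of an eigenvector goes back to Dmitriev and Dynkin (1946). Johnson and Paparella (2017) realize the roots of (3) by stochastic matrices, which have zero trace when $q\ge2$. Our Lemma S2 is a version of their construction.

Polar equations for the classical arcs are given by Kirkland et al. (2020). Verbeken and Ginis (2026a,b) obtain sharp bounds from the convexity of the logarithmic modulus along a line, which we also use. The real-rooted polynomial in Lemma S4 is a matching polynomial in the sense of Heilmann and Lieb (1972).

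The new steps are a reduction of an arbitrary zero-diagonal matrix to a ring with nonpositive diagonal, and a pairing of the resulting real roots. We also use Radon's theorem to fill in the region, since the usual mixing with a rank-one matrix would create diagonal entries.

## 3 Paired rings

For $n\ge4$ and $0<\theta<2\pi/n$, put $\psi=(2\pi-\epsilon\theta)/m$. Then $2\theta<\psi\le\pi$, with $\psi=\pi$ only for $n=4$. Define $r_n(\theta)$ as the nonnegative solution of
$$r^{n/m}\sin2\theta+r^2\sin(\psi-2\theta)=\sin\psi.\tag{4}$$
The left side increases strictly from zero and exceeds the right side at $r=1$. Thus the solution is unique, $r_4=0$, and $0<r_n<1$ for $n\ge5$. For even $n$, equation (4) reduces to
$$r_n(\theta)^2=\frac{\cos(2\pi/n)}{\cos(2\theta-2\pi/n)}.\tag{5}$$

Let $n\ge5$ and $r=r_n(\theta)$, and define
$$\lambda=re^{\mathrm i\theta},\qquad z_*=r^{-\epsilon/m}e^{\mathrm i\psi},\qquad \beta=\frac{r^2\sin(\psi-2\theta)}{\sin\psi}\in(0,1).\tag{6}$$
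Combining (4) with the identity $e^{2\mathrm i\theta}\sin\psi=\sin(\psi-2\theta)+e^{\mathrm i\psi}\sin2\theta$ gives
$$z_*=\frac{\lambda^2-\beta}{1-\beta},\qquad \lambda^\epsilon z_*^m=1.\tag{7}$$

A *paired ring with parameter $\beta$* is a network with $w_{i,i-1}=b_i$ and $w_{i,i+1}=1-b_i$, where
$$(b_1,\ldots,b_n)=\begin{cases}(0,\beta,\ldots,0,\beta),&n\text{ even},\\(0,\beta,\ldots,0,\beta,\,0,b,b'),&n\text{ odd}.\end{cases}$$
In the odd case, $b,b'\in[0,1)$ satisfy $(1-b)(1-b')=1-\beta$. Thus the first country in each pair gives all its weight to the second. The second returns a share $\beta$ and passes the rest along the ring. For odd $n$, one pair is replaced by a triple.

Solving $Wx=\lambda x$ row by row multiplies the leading coordinate by $z_*$ across each pair and by $\lambda z_*$ across the triple. By (7), the recursion closes. Hence $\lambda$ is an eigenvalue of every paired ring with parameter $\beta$.

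For odd $n$, these matrices appear in Kirkland and Šmigoc (2022, Section 7), where another of their eigenvalues traces the classical arc ending at $-1$.

## 4 Theoretical analysis

Our main theorem shows that no network does better than a paired ring.

**Theorem 1.** *Let $n\ge4$. Then $\Theta_n^0\cap\mathbb R=[-1,1]$. For nonreal $z$, with $\theta=|\arg z|$,*
$$z\in\Theta_n^0\iff\begin{cases}|z|\le r_n(\theta),&0<\theta<2\pi/n,\\ z\in\Theta_n,&2\pi/n\le\theta<\pi.\end{cases}$$

**Remark 1.** The smaller orders are elementary. We have $\Theta_2^0=\{-1,1\}$. For $n=3$, the characteristic polynomial is $(z-1)(z^2+z+\det W)$, and $\det W$ ranges over $[0,1]$. Hence $\Theta_3^0=\{1\}\cup[-1,0]\cup[\omega,\bar\omega]$.

**Remark 2.** For $n\ge6$, equation (4) gives $1-r_n(\theta)\sim\theta\tan(\pi/m)$ as $\theta\downarrow0$. The corresponding quantity for $\Theta_n$ is $\theta\tan(\pi/n)$. Near the eigenvalue $1$, removing self-weights therefore has the same first-order effect as halving the number of countries.

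The next theorem describes all cases of equality.

**Theorem 2.** *Let $n\ge5$ and $0<\theta<2\pi/n$. A network has the eigenvalue $r_n(\theta)e^{\mathrm i\theta}$ if and only if, after relabeling, it is a paired ring with the parameter $\beta$ in (6).*

The result extends to weights that include a bounded domestic share. Let $\Theta_n^\delta$ be the set of eigenvalues of $n\times n$ stochastic matrices whose diagonal entries are all at most $\delta$.

**Theorem 3.** *For $n\ge4$ and $0\le\delta<1$,*
$$\Theta_n^\delta=\bigcup_{0\le t\le\delta}\big(t+(1-t)\Theta_n^0\big).$$

Thus every eigenvalue attainable under a bound on the diagonal is attainable with a constant diagonal obeying the same bound.

## 5 Admissibility and stationarity

We now return to the two conditions in (2). The first does not involve $A$, $B$ or $S$.

**Proposition 1.** *Let $n\ge4$. A real matrix $C$ is admissible if and only if $1/c\notin\Theta_n^0$ for every nonzero eigenvalue $c$ of $C$. If $k\ge2$ and $n\ge6$ is even, then*
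$$\sup\{\rho(C):C\text{ is admissible}\}=\frac1{\sqrt{\cos(2\pi/n)}}.$$
*For $k\ge2$ and $n=4$, the supremum is infinite.*

For stationarity, we consider pooled dynamics of the form
$$\Phi=I_n\otimes D+(\mathbf 1_n\otimes I_k)F,\qquad D\in\mathbb R^{k\times k},\quad F\in\mathbb R^{k\times kn}.\tag{8}$$
Countries share an own-lag matrix and respond to a common lagged signal, which may weight them unequally. This includes Model (1) with $B=b_0I_n+\mathbf 1_nv^\top$ and $S=I_n\otimes S_0$.

**Proposition 2.** *Let $n\ge4$, let $C$ be admissible, and let $\Phi$ satisfy (8). With $\bar F=F(\mathbf 1_n\otimes I_k)$,*
$$\max_{W\in\mathcal W_n}\rho\big((I_{kn}-W\otimes C)^{-1}\Phi\big)=\max\Big\{\rho\big((I_k-C)^{-1}(D+\bar F)\big),\ \max_{z\in\Theta_n^0}\rho\big((I_k-zC)^{-1}D\big)\Big\}.$$

Hence (2) holds for every network exactly when the right side is below one. A maximization over $n(n-2)$ free weights becomes a maximization over one explicit planar set.

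## 6 An example

Take $k=2$, let $C$ be the rotation through $\pi/n$, and let $\Phi=\kappa I_{2n}$. The condition $\rho(C)<1$ excludes this model, but $C$ is admissible by Proposition 1. By Proposition 2, condition (2) holds for every network if and only if
$$|\kappa|<\operatorname{dist}\big(e^{\mathrm i\pi/n},\Theta_n^0\big).$$
For even $n\ge6$, this distance equals $1-\sqrt{\cos(2\pi/n)}$, as shown in Section S4.5. Using the larger set $\Theta_n$ would certify only $|\kappa|<1-\cos(\pi/n)$, which is asymptotically half as much.

Table 1 reports the thresholds for the three network sizes simulated by Wu et al. (2025).

**Table 1.** Exact thresholds and those obtained from the classical region.

| $n$ | $\sup\rho(C)$, exact | $\sup\rho(C)$, from $\Theta_n$ | Bound on $\lvert\kappa\rvert$, exact | Bound on $\lvert\kappa\rvert$, from $\Theta_n$ |
|---|---|---|---|---|
| 4 | $\infty$ | 1.414 | 0.707 | 0.293 |
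| 6 | 1.414 | 1.155 | 0.293 | 0.134 |
| 10 | 1.112 | 1.051 | 0.101 | 0.049 |

## 7 Conclusion

We have determined the possible eigenvalues of row-normalized networks without self-weights, together with the networks attaining the new boundary. This gives the exact set of contemporaneous effects that are admissible in the SIGMAR model for every network.

The stationarity criterion is limited to pooled dynamics. For general $B$ and $S$, stationarity also depends on the eigenvectors of $W$. Networks that change in every period would require a joint spectral radius analysis. It would also be interesting to find the eigenvalue region when reciprocal links are forbidden, since paired rings are then unavailable.

---

# Supplementary Materials

Section S1 supplies the remaining constructions. Section S2 reduces the upper bound to rings, and Section S3 solves the ring problem. Section S4 proves the stated results. We assume $n\ge4$ throughout.

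## S1 Realization by networks

**Lemma S1.** *We have $[-1,1]\subset\Theta_n^0$. If $\lambda\in\Theta_n^0$ and $0\le t\le1$, then $t\lambda\in\Theta_n^0$.*

*Proof.* Suppose $Wx=\lambda x$, where $W\in\mathcal W_n$ and $x$ is not a multiple of $\mathbf 1_n$. Regard the coordinates of $x$ as $n\ge4$ points in the plane. By Radon's theorem, there are two disjoint index sets whose convex hulls share a point $o$.

For each $i$, at least one of these sets omits $i$. Hence there is $V\in\mathcal W_n$ with $Vx=o\mathbf 1_n$. The network $tW+(1-t)V$ fixes $\mathbf 1_n$ and maps $x$ to $t\lambda x+(1-t)o\mathbf 1_n$. Its restriction to the span of these two vectors has the eigenvalue $t\lambda$.

If $\lambda\ne1$, no eigenvector is a multiple of $\mathbf 1_n$, so this argument applies. The disjoint union of a $2$-cycle and an $(n-2)$-cycle has nonconstant eigenvectors for both $1$ and $-1$. This covers $\lambda=1$ and gives the interval $[-1,1]$. ∎

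**Lemma S2.** *If $z\in\Theta_n\setminus\{0\}$ and $|\arg z|\ge2\pi/n$, then $z\in\Theta_n^0$.*

*Proof.* By Lemma S1, it suffices to realize the outermost point $\lambda$ of $\Theta_n$ on the ray through $z$. A network with fewer than $n$ vertices is enough, because adding vertices that point to an existing vertex preserves its eigenvalues. Roots of unity of orders $2,\ldots,n$ are realized by cycles.

Otherwise (3) holds with $q\ge2$, and $s>n/2\ge\ell$. Write $s=s_1+\cdots+s_\ell$ with positive integers $s_j$. Choose them all at most $q$ if $s\le q\ell$, and all at least $q$ otherwise. Take vertices $(j,h)$, with $j$ modulo $\ell$ and $0\le h<\max(q,s_j)$. There are $\max(q\ell,s)\le n$ of them.

For $h\ge1$, let $(j,h)$ give weight one to $(j,h-1)$. Let $(j,0)$ give weight $\beta$ to $(j,q-1)$ and weight $1-\beta$ to $(j+1,s_{j+1}-1)$. There are no loops, since $q\ge2$, and $s_1=s\ge2$ when $\ell=1$.

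The vector $x_{j,h}=\lambda^{-h}y_j$ satisfies the eigenvalue equation if
$$y_{j+1}=\lambda^{s_{j+1}-q}\,\frac{\lambda^q-\beta}{1-\beta}\,y_j$$
for all $j$. By (3), the product of these multipliers is one, so a nonzero solution exists. ∎

## S2 Reduction to a ring

For Theorem 3 we need a class slightly larger than $\mathcal W_n$. Let $\mathcal M_n$ consist of the real $n\times n$ matrices with unit row sums, nonnegative off-diagonal entries and nonpositive diagonal entries.

Call an $n\times n$ matrix $J$ a *ring matrix* if its only possibly nonzero entries are
$$J_{i,i+1}=f_i>0,\qquad J_{i,i-1}=b_i\ge0,\qquad J_{ii}=d_i\le0,$$
and $f_i+b_i+d_i\le1$ for every $i$.

**Lemma S3.** *If $M\in\mathcal M_n$ has a nonzero eigenvalue $\lambda$ with $0<\theta=\arg\lambda<\pi/2$, then $\lambda$ is an eigenvalue of a ring matrix.*

*Proof.* Let $Mx=\lambda x$ with $x\ne0$, and let $P$ be the convex hull of $x_1,\ldots,x_n$. Choose $\sigma\ge0$ so that $(M+\sigma I)/(1+\sigma)$ is stochastic. With $\mu=(\lambda+\sigma)/(1+\sigma)$, we have $\mu P\subset P$.

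Since $0<\arg\mu<\pi$, the orbit of a nonzero point under multiplication by $\mu$ enters every open half-plane bounded by a line through $0$. Thus $0$ is interior to $P$.

For an edge $e$ of $P$, let $u_e$ be the real-linear functional equal to one on $e$. Since $u_e\le1$ on $P$,
$$u_e(\lambda y)=(1+\sigma)u_e(\mu y)-\sigma\le1\qquad(y\in e).\tag{S1}$$

We now select $n$ distinct points on $\partial P$. First, project each nonzero $x_j$ radially onto $\partial P$. The resulting set contains every vertex of $P$. Whenever two or more indices project to the same point, add one boundary point lying counterclockwise from it at an angle in $(0,\theta)$. This gives at most $n$ points. Add arbitrary boundary points until there are exactly $n$.

Label them $y_1,\ldots,y_n$ counterclockwise, and let $\gamma_i$ be the angle from $y_i$ to $y_{i+1}$. Consecutive points lie on a common edge, so $0<\gamma_i<\pi$. We construct $J$ row by row so that $Jy=\lambda y$.

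*Case 1: $\gamma_i\le\theta$.* We have $\lambda y_i=d_iy_i+f_iy_{i+1}$, where
$$d_i=\frac{|\lambda|\sin(\gamma_i-\theta)}{\sin\gamma_i}\le0,\qquad f_i=\frac{|\lambda y_i|\sin\theta}{|y_{i+1}|\sin\gamma_i}>0.$$
Applying (S1) to the edge containing $y_i$ and $y_{i+1}$ gives $d_i+f_i\le1$. Set $b_i=0$.

*Case 2: $\gamma_i>\theta$.* We claim that
$$\gamma_{i-1}+\gamma_i<\pi\qquad\text{and}\qquad u(\lambda y_i)\le1,\tag{S2}$$
where $u$ is the real-linear functional with $u(y_{i-1})=u(y_{i+1})=1$. Given the claim, $\lambda y_i$ lies strictly inside the cone spanned by $y_{i-1}$ and $y_{i+1}$. Hence $\lambda y_i=b_iy_{i-1}+f_iy_{i+1}$ with $b_i,f_i>0$ and $b_i+f_i\le1$, and we set $d_i=0$.

If $y_i$ is not a vertex of $P$, then $y_{i-1},y_i,y_{i+1}$ lie on one edge, and (S2) follows from (S1).

If $y_i$ is a vertex, write $y_i=x_l$. No other index projects to $y_i$, since otherwise the added point would force $\gamma_i<\theta$. Therefore each $x_j$ with $j\ne l$ lies on a segment $[0,y_h]$ with $h\ne i$. Row $l$ of the eigenvalue equation reads
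$$(\lambda-M_{ll})y_i=\sum_{j\ne l}M_{lj}x_j.$$
Since $0<\arg(\lambda-M_{ll})\le\theta<\gamma_i$, the left side lies in the open sector running counterclockwise from $y_{i-1}$ to $y_{i+1}$. The right side is a nonnegative combination of points in the complementary closed sector. If $\gamma_{i-1}+\gamma_i\ge\pi$, that closed sector is a convex cone, a contradiction. This proves the first part of (S2).

The chord $[y_{i-1},y_{i+1}]$ now meets the ray through $y_i$ at a point of $P$. That point is not $y_i$, which is a vertex, so $u(y_i)>1$. The other boundary arc between $y_{i-1}$ and $y_{i+1}$ lies on the opposite closed side of the chord. Hence $u(y_h)\le1$ for $h\ne i$, and so $u(x_j)\le1$ for $j\ne l$. Using $M_{ll}\le0$,
$$u(\lambda y_i)=M_{ll}u(y_i)+\sum_{j\ne l}M_{lj}u(x_j)\le\sum_jM_{lj}=1.$$
This proves (S2). ∎

## S3 The extremal problem on a ring

Given a ring matrix $J$, put $p_i=f_ib_{i+1}$. Define a Hermitian matrix $H$ by
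$$H_{ii}=d_i,\qquad H_{i,i+1}=\sqrt{p_i}\quad(i<n),\qquad H_{n1}=\mathrm i\sqrt{p_n},$$
with conjugate entries in the transposed positions and zeros elsewhere. Let $a_1\ge\cdots\ge a_n$ be its eigenvalues.

**Lemma S4.** *We have $a_1<1$ and $a_j+a_{n+1-j}\le0$ for all $j$. Every eigenvalue $\lambda$ of $J$ satisfies*
$$\prod_{j=1}^n\frac{\lambda-a_j}{1-a_j}\in(0,1].\tag{S3}$$
*If the product equals one, all row sums of $J$ equal one.*

*Proof.* In the determinant expansions of $zI-J$ and $zI-H$, a contributing permutation is either one of the two full rotations or a product of fixed points and disjoint adjacent transpositions. Terms of the latter kind agree for the two matrices. The two rotations cancel for $H$. Writing $\Delta(z)=\prod_j(z-a_j)$, we obtain
$$\det(zI-J)=\Delta(z)-K,\qquad K=\prod_if_i+\prod_ib_i>0.$$

This polynomial is negative at $a_1$, so $J$ has a real eigenvalue $\nu>a_1$. Gershgorin's theorem gives $\nu\le1$. Hence $a_1<1$, and
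$$\Delta(\lambda)=K=\Delta(\nu)\le\Delta(1).$$
This proves (S3).

If equality holds, $1$ is an eigenvalue of $J$. For large $\sigma$, the matrix $J+\sigma I$ is nonnegative and irreducible, has row sums at most $1+\sigma$, and has the eigenvalue $1+\sigma$. By the Perron–Frobenius theorem, all its row sums equal $1+\sigma$.

Finally, let $H_0$ be $H$ with its diagonal set to zero. The same expansion shows that $\det(zI-H_0)$ contains only the powers $z^{n-2j}$. The spectrum of $H_0$ is therefore symmetric about zero. Since $H_0-H$ is positive semidefinite, each ordered eigenvalue of $H$ is at most the corresponding eigenvalue of $H_0$. This gives $a_j+a_{n+1-j}\le0$. ∎

We next pair the factors in (S3). For $1\le j\le m$, put $t_j=\max(a_j,0)\in[0,1)$. Then
$$a_j\le t_j,\qquad a_{n+1-j}\le-t_j,\qquad\text{and}\quad a_{m+1}\le0\ \text{ if $n$ is odd}.\tag{S4}$$

Suppose $0<\arg\lambda<\pi/2$, and write $\zeta(a)=(\lambda-a)/(1-a)$ for $a<1$. This point lies in the open upper half-plane, and its argument increases with $a$. For $0\le t<1$,
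$$\zeta(t)\zeta(-t)=\frac{\lambda^2-t^2}{1-t^2}=1+\frac{\lambda^2-1}{1-t^2}.\tag{S5}$$
This product lies on the line $L$ through $1$ and $\lambda^2$, and it has positive imaginary part. Its argument therefore equals $\arg\zeta(t)+\arg\zeta(-t)$ and is less than $\pi$.

**Lemma S5.** *Let $n\ge5$, and let $\lambda$ and $\beta$ be as in (6). If $\lambda$ is an eigenvalue of a ring matrix $J$, then all row sums of $J$ equal one, and*
$$\det(zI-H)=z^\epsilon(z^2-\beta)^m.$$

*Proof.* We construct a function whose sum over the factors $\zeta(a_j)$ has matching lower and upper bounds.

The line $L$ has a polar equation $|z|\cos(\arg z-\varphi)=\cos\varphi$ with $|\varphi|<\pi/2$. By (7), it contains $z_*$. Since $|z_*|\ge1$, we have $0<\cos(\psi-\varphi)\le\cos\varphi$. Hence $|\varphi|\le|\psi-\varphi|<\pi/2$, which implies $\varphi\le\psi/2$. Therefore
$$\tau:=\tan(\psi-\varphi)\ge\tan(\psi/2)>\tan\theta.$$

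On the upper half-plane, define $h(z)=\log|z|-\tau\arg z$. At the point of $L$ with argument $\alpha$, its value is
$$\log\cos\varphi-\log\cos(\alpha-\varphi)-\tau\alpha.$$
This is strictly convex in $\alpha$, with zero derivative at $\alpha=\psi$. Thus $z_*$ is the unique minimizer of $h$ on the upper half of $L$.

Put $g(a)=h(\zeta(a))$ and $\lambda=\xi+\mathrm i\eta$. Differentiation gives
$$(1-a)|\lambda-a|^2g'(a)=|1-\lambda|^2-(1-a)(1-\xi+\tau\eta).$$
Since $1-\xi+\tau\eta>0$, for $a\le0$ the right side is at most
$$r(r-\cos\theta-\tau\sin\theta)<r(r-\sec\theta)<0.$$
So $g$ is strictly decreasing on $(-\infty,0]$. By (S4) and (S5), for $j\le m$,
$$g(a_j)+g(a_{n+1-j})\ge g(t_j)+g(-t_j)=h\Big(\frac{\lambda^2-t_j^2}{1-t_j^2}\Big)\ge h(z_*).$$
Equality throughout requires $a_j=\sqrt\beta$ and $a_{n+1-j}=-\sqrt\beta$. For odd $n$, we also have $g(a_{m+1})\ge g(0)=h(\lambda)$, with equality only if $a_{m+1}=0$. Summing and using (6),
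$$\sum_{j=1}^ng(a_j)\ge m\,h(z_*)+\epsilon\,h(\lambda)=-2\pi\tau.\tag{S6}$$

On the other hand, (S3) shows that $\sum_j\log|\zeta(a_j)|\le0$ and that $\sum_j\arg\zeta(a_j)$ is a positive multiple of $2\pi$. Hence $\sum_jg(a_j)\le-2\pi\tau$.

All these inequalities must therefore be equalities. This determines the spectrum of $H$ and makes the product in (S3) equal to one. Lemma S4 then gives the row sums. ∎

## S4 Proofs for theorems and propositions

### S4.1 Proof of Theorem 1

Lemmas S1 and S2 and the paired rings of Section 3 realize all the stated points. Since $\Theta_n^0\subset\Theta_n$, it remains to prove the bound inside the sector. We prove it for the larger class $\mathcal M_n$:
$$\text{if } M\in\mathcal M_n \text{ has the eigenvalue } Re^{\mathrm i\theta},\text{ with } R\ge0 \text{ and } 0<\theta<2\pi/n,\text{ then } R\le r_n(\theta).\tag{S7}$$

Suppose $R>r_n(\theta)$. By Lemma S3, some ring matrix $J$ has this eigenvalue.

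If $n\ge5$, then $(r_n(\theta)/R)J$ is a ring matrix with the eigenvalue $r_n(\theta)e^{\mathrm i\theta}$ and all row sums below one. This contradicts Lemma S5.

If $n=4$, then (S4) and (S5) show that each of the two pairs of factors in (S3) has total argument less than $\pi$. The four arguments have a sum in $(0,2\pi)$, so the product cannot be a positive real number. This contradicts (S3). ∎

### S4.2 Proof of Theorem 2

Sufficiency was shown in Section 3. Conversely, suppose $W\in\mathcal W_n$ has the eigenvalue $\lambda$ in (6). Construct $P$, $y$ and $J$ as in Lemma S3. By Lemma S5, $J$ has unit row sums and $\sum_id_i=\operatorname{tr}H=0$. Thus every $d_i$ is zero, and
$$\lambda y_i\in[y_{i-1},y_{i+1}]\qquad\text{for every }i.$$

We first show that $W=J$ after relabeling. Suppose $y_i$ is in the relative interior of an edge $e$. Then $u_e(\lambda y_i)=1$. By (S1), the affine function $y\mapsto u_e(\lambda y)$ has an interior maximum on $e$, so it is constant there. This makes $\lambda e$ parallel to $e$, which is impossible because $\lambda$ is nonreal.

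Hence $P$ has $n$ vertices, and we may relabel so that $x_i=y_i$. All vertices other than $y_{i-1},y_i,y_{i+1}$ lie strictly on one side of the line through $y_{i-1}$ and $y_{i+1}$. Since $\lambda y_i$ lies on this line and $w_{ii}=0$, row $i$ of $W$ is supported on $i-1$ and $i+1$. Therefore $W=J$.

Next, the spectrum of $H$ gives $H^3=\beta H$. For $n\ge5$, we have $H_{i,i+3}=0$, and hence $(H^3)_{i,i+3}=0$. If $n\ne6$, only the forward walk of length three contributes to this entry. If $n=6$, the backward walk also contributes, but one contribution is real and the other is purely imaginary. In either case,
$$p_ip_{i+1}p_{i+2}=0.$$

The graph of $H$ thus splits into paths with at most three vertices. Each path of odd order contributes a zero eigenvalue, and $H$ has exactly $\epsilon$ zero eigenvalues. All paths therefore have two vertices, except for one path of order one or three when $n$ is odd.

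At the first vertex $i$ of a path, $p_{i-1}=0$, so $b_i=0$ and $f_i=1$. For a path of order two, the eigenvalues $\pm\sqrt\beta$ give $b_{i+1}=p_i=\beta$. For a path of order three, they give
$$\beta=p_i+p_{i+1}=1-(1-b_{i+1})(1-b_{i+2}).$$
A path of order one, joined to the preceding pair, is a triple with $b=\beta$ and $b'=0$. Hence $W$ is a paired ring. ∎

### S4.3 Proof of Theorem 3

The matrices $tI+(1-t)W$, with $W\in\mathcal W_n$ and $0\le t\le\delta$, realize the right side.

Conversely, let $z$ be an eigenvalue of a stochastic matrix $Q$ with all $Q_{ii}\le\delta$. If $z$ is real or $|\arg z|\ge2\pi/n$, then $z\in\Theta_n^0$ by Theorem 1. Otherwise, after conjugation, $0<\arg z<2\pi/n$. Put $z_t=(z-t)/(1-t)$, whose argument increases continuously with $t$.

If $\arg z_\delta<2\pi/n$, apply (S7) to $(Q-\delta I)/(1-\delta)\in\mathcal M_n$. Theorem 1 then gives $z_\delta\in\Theta_n^0$.

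Otherwise, $\arg z_t=2\pi/n$ for some $t\le\delta$. By Karpelevič's theorem, $z$ lies in the triangle with vertices $0,1,\omega$. The point $z_t$ lies on the ray from $1$ through $z$, so it is on the same closed side as $0$ of the line through $1$ and $\omega$. Hence $z_t\in[0,\omega]\subset\Theta_n^0$. ∎

### S4.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We have
$$\det(I_{kn}-tW\otimes C)=\prod_{z,c}(1-tzc),$$
where $z$ and $c$ run over the eigenvalues of $W$ and $C$. If some $1/c$ lies in $\Theta_n^0$, the determinant vanishes at $t=1$ for a suitable network. Otherwise, Lemma S1 shows that no factor vanishes for $0\le t\le1$. The determinant is real and equals one at $t=0$, so it is positive at $t=1$.

Let $n\ge6$ be even. By (5), the minimum of $r_n$ is $\sqrt{\cos(2\pi/n)}$, attained at $\theta=\pi/n$. Circulant matrices show that $\Theta_n$ contains the convex hull of the $n$th roots of unity. This polygon has inradius $\cos(\pi/n)\ge\sqrt{\cos(2\pi/n)}$. By Theorem 1, the largest disc centered at zero in $\Theta_n^0$ therefore has radius $\sqrt{\cos(2\pi/n)}$. This gives the upper bound on $\rho(C)$.

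To approach it, let $C$ be a scaled $2\times2$ rotation through $\pi/n$, padded with zeros. For $n=4$, every positive scaling is admissible because $r_4=0$. ∎

*Proof of Proposition 2.* Choose an invertible complex matrix $U$ with first column $\mathbf 1_n$ such that $U^{-1}WU$ is upper triangular, with diagonal $1,z_2,\ldots,z_n$. After conjugation by $U\otimes I_k$, the second term of (8) is supported on the first block row and has leading block $\bar F$.

The transition matrix thus becomes block upper triangular, with diagonal blocks
$$(I_k-C)^{-1}(D+\bar F),\qquad (I_k-z_jC)^{-1}D\quad(2\le j\le n).$$
Every $z\in\Theta_n^0$ occurs among $z_2,\ldots,z_n$ for some network. For $z=1$, use two disjoint cycles. Maximizing over $W$ proves the formula. ∎

### S4.5 The distance in Section 6

Let $n\ge6$ be even, and put $\gamma=\cos(2\pi/n)\ge1/2$. Write $z=e^{\mathrm i\pi/n}(\xi+\mathrm i\eta)$. By (5), the points of $\Theta_n^0$ with $0<\arg z<2\pi/n$ satisfy $\xi^2-\eta^2\le\gamma$.

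If $\xi\le\sqrt\gamma$, the distance from $z$ to $e^{\mathrm i\pi/n}$ is at least $1-\sqrt\gamma$. If $\xi\ge\sqrt\gamma$, its square is at least $(1-\xi)^2+\xi^2-\gamma$. This expression increases for $\xi\ge1/2$, so the same bound holds. Equality occurs at $(\xi,\eta)=(\sqrt\gamma,0)$.

Points outside the open sector are at distance at least
$$\sin(\pi/n)\ge2\sin^2(\pi/n)=1-\gamma\ge1-\sqrt\gamma.$$
The distance is therefore $1-\sqrt\gamma$. For $n=4$, the open sector contains no point of $\Theta_4^0$, while $[0,1]\subset\Theta_4^0$, so the distance is $\sin(\pi/4)$. ∎
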